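# Facility Location Determines the Worst-Case Cost of Smooth Nonconvex Training on a Fixed Mini-batch Sequence, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed mini-batch sequences are often designed by making each batch score well under a facility location function. We show that this function determines how much training a sequence can support. We consider smooth nonconvex losses whose curvature is Lipschitz in a given metric on the $n$ examples. The dimension is unrestricted, and an example can be queried only while it is loaded. Let $T=L\Delta/\varepsilon^2$ be the iteration count of gradient descent.

For every data set and every deterministic sequence, a formula in the facility location costs of its windows gives the largest $T$ that any algorithm can handle in the worst case, up to one logarithmic factor. When examples are loaded one at a time, the best fixed order needs about $1+T\cdot\mathrm{MST}/n$ epochs, up to a factor $O(\log n)$, where MST is the length of a minimum spanning tree of the data. One hierarchical order attains this for all $T$. On regular data of intrinsic dimension $\gamma>1$, the answer is $\Theta(1+Tn^{-1/\gamma})$. For sufficiently long runs, the lower bound persists up to a further logarithm when the order is random and secret, or is chosen with full knowledge of the losses.

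## 1 Introduction

Wang et al. (2019) propose storing a training set once, as a fixed sequence of mini-batches that can be read sequentially. They choose the sequence by hierarchical max-min partitioning under a nearest neighbor function, which is a facility location function of the similarities between examples. Their theorems bound the value of this function, and the link to training is experimental.

This leaves three questions. Is facility location the right objective? How good is the best fixed sequence on a given data set? Can it match random access? We answer them for smooth nonconvex training, assuming that nearby examples have similar curvature.

1. The facility location costs of a sequence's windows characterize what any algorithm can do with it, up to one logarithmic factor (Theorem 1).
2. One hierarchical order serves every example well in every window of every length (Theorem 2). When examples are loaded one at a time, it is optimal up to a factor $O(\log n)$ on every data set. The optimum is governed by the minimum spanning tree (Theorem 3).
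3. In long runs, hiding the order or fitting it to the losses improves on that lower bound by at most a logarithm (Theorem 4). On regular data of intrinsic dimension above two, every fixed order is then polynomially slower than random access (Corollary 1).

The bounds are worst-case over the losses, but they hold separately for each data set. We know of no earlier characterization of this kind.

**Related work.** Approximation ratios for max-min submodular partitioning were improved by Wang et al. (2021) and Boehmer (2026). These results do not concern training.

With random access, SPIDER and PAGE need $O(n+\sqrt n\,T)$ gradients (Fang et al., 2018; Li et al., 2021). This is optimal for individually smooth losses (Peng et al., 2026). Variance-reduced methods that read a permutation have guarantees of $O(nT)$ gradients, the same as gradient descent (Malinovsky et al., 2023; Medyakov et al., 2025).

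Our algorithm combines two known ideas. One is to replace an example by a weighted neighbor (Hofmann et al., 2015; Mirzasoleiman et al., 2020). The other is to keep reference points at several time scales (Zhou et al., 2018). Our order combines greedy selection of heavy balls with van der Corput's bit reversal. Kalayci and Micha (2026) study representation of a metric space by individual panels and by prefixes of a panel sequence.

Our lower bounds use randomly embedded chains, following Woodworth and Srebro (2016) and Carmon et al. (2020). In Theorem 4, the loss function learns the order from the algorithm's own progress. This is in the spirit of lower bounds for adaptive data analysis (Hardt and Ullman, 2014), and the learner is weighted majority (Littlestone and Warmuth, 1994).

## 2 Problem Formulation

Let $V$ be a set of $n\ge2$ examples, with a metric $d$ of diameter at most 1 and smallest nonzero distance $d_{\min}$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. An *instance* consists of losses $f_v$, $v\in V$, on a Euclidean space of any dimension, such that

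- each $f_v$ is $L$-smooth;
- each difference $f_u-f_v$ is $L\,d(u,v)$-smooth;
- the average $F=\frac1n\sum_v f_v$ satisfies $F(0)-\inf F\le\Delta$.

The second condition says that the Hessian is Lipschitz in the example. If all distances equal 1, it follows from the first up to a factor of 2. The goal is a point with $\|\nabla F(x)\|\le\varepsilon$. By scaling, only $T=L\Delta/\varepsilon^2$ matters, and we assume $T\ge1$.

A *sequence* is a list $\sigma=(B_1,\dots,B_M)$ of nonempty subsets of $V$. The algorithm knows $d$, $\sigma$ and the parameters. It is also given $\nabla F(0)$, which would cost one extra pass. At time $t$, it may adaptively query values and gradients of $f_v$, for $v\in B_t$, at any points. Its total number of queries must have a finite bound that does not depend on the dimension. Memory and computation are unrestricted.

We say that $\sigma$ *supports* $T$ if some randomized algorithm succeeds on every instance with probability at least $2/3$. A *fixed order* is a permutation of $V$, cut into consecutive batches and repeated in every epoch.

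A *window* is a run of consecutive batches, identified with its union. For nonempty $W\subseteq V$, put

$$\mathrm{cost}(W)=\frac1n\sum_{v\in V}d(v,W).$$

Thus $1-\mathrm{cost}$ is the facility location function for the similarity $1-d$.

**Definition 1.** *The capacity $\Pi(\sigma)$ is the minimum of $\sum_i 1/\mathrm{cost}(W_i)$ over all ways of cutting $\sigma$ into consecutive windows $W_1,W_2,\dots$. Here $1/0=\infty$.*

Throughout, $C$ and $c$ denote positive absolute constants, and $\ell=\log_2(2n/d_{\min})$.

## 3 Main Results

**Theorem 1.** *For every metric and every sequence $\sigma$:*

*(a) if $\Pi(\sigma)\ge CT\min\{\log_2(2+T),\ell\}$, then $\sigma$ supports $T$, with a deterministic algorithm;*

*(b) if $\Pi(\sigma)\le T/C$, then $\sigma$ does not support $T$.*

Let $r_j(v)$ be the distance from $v$ to its $j$-th nearest other example.

**Theorem 2.** *In polynomial time we can compute a cyclic order of $V$ with the following property. For all $v\in V$ and $1\le j<n$, every run of at least $8n/j$ consecutive examples contains an example within distance $20\,r_j(v)$ of $v$.*

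Let $J=\{\min(2^i,\lfloor n/2\rfloor):i\ge0\}$, and put

$$\bar r_j=\frac1n\sum_v r_j(v),\qquad \kappa_j=\frac{n\bar r_j}{j},\qquad \kappa=\max_{j\in J}\kappa_j,\qquad \Lambda=\sum_{j\in J}\kappa_j .$$

Lower bounds in terms of these quantities need a restriction on the batches (see Appendix G).

**Definition 2.** *For $j\in J$, the coverage of an example $u$ is*

$$\mathrm{cov}_j(u)=\frac{1}{n\bar r_j}\sum_{v:\ d(u,v)<r_j(v)}r_j(v).$$

*The coverage of a set is the sum over its members. A set is $j$-small if it is a single example or has coverage at most $1/8$.*

**Theorem 3.** *For every metric:*

*(a) the order of Theorem 2, with any batching, supports $T$ within $C(1+T\Lambda/n)$ epochs;*

*(b) for $j\in J$, every fixed order with $j$-small batches needs at least $cT\kappa_j/n$ epochs to support $T$;*

*(c) $\kappa/2\le\mathrm{MST}\le2\Lambda\le2\kappa(1+\log_2n)$.*

Single examples are $j$-small for every $j$. So when examples are loaded one at a time, the optimum lies between $\max\{1,cT\kappa/n\}$ and $C(1+T\Lambda/n)$. These bounds are within $O(\log n)$ of each other and of $1+T\cdot\mathrm{MST}/n$.

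In Theorem 3, the worst-case losses may depend on the order. The next theorem reverses this dependence.

**Theorem 4.** *Let $j\in J$ and $a=1/\bar r_j+\ell$, and suppose $T\ge Can\log n$. For every algorithm there is an instance on which it needs at least*

$$\frac{cT}{ja}=\frac{cT\kappa_j}{n(1+\ell\bar r_j)}$$

*epochs of a fixed order with $j$-small batches in order to succeed with probability $2/3$. This holds even if the order and its batches are an arbitrary function of the losses and of the algorithm's random bits.*

**Corollary 1.** *Fix $\gamma>1$. Suppose that $r_j(v)=\Theta((j/n)^{1/\gamma})$ uniformly in $v$ and $j\le n/2$, as for a $\gamma$-dimensional grid. For batches of size at most a sufficiently small constant times $n$, the best fixed order needs $\Theta(1+Tn^{-1/\gamma})$ epochs. When $T$ exceeds a sufficiently large constant times $n^{1+1/\gamma}\log n$, the same holds for secret orders and for orders that depend on the losses. All constants here depend on $\gamma$ and on the constants in the hypothesis.*

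*Proof.* We have $\kappa_j=\Theta((n/j)^{1-1/\gamma})$, so $\Lambda=\Theta(\kappa_1)$. Also $\mathrm{cov}_1(u)=O(1/n)$, so the batches are 1-small. Finally, $\ell\bar r_1=O(1)$. Apply Theorems 3 and 4 with $j=1$. □

PAGE reads the equivalent of $O(1+T/\sqrt n)$ epochs. So for $\gamma>2$ and long runs, it beats every such fixed order by a polynomial factor, without using the metric.

## A The Training Algorithm and Its Efficiency

The algorithm takes normalized gradient steps. It reconstructs the gradient from differences over dyadic ranges of steps. Long ranges are estimated on long windows, which have small cost.

**Algorithm 1: Training with nearest neighbor weights**

```
Input: Γ ≥ 1, N = ⌈16ΓT⌉, times τ(1) ≤ ... ≤ τ(N), τ(0) = 1
x_0 := 0;  η := ε/(4LΓ)
for i = 0 : N do                           // at time τ(i)
    G_i := ∇F(0) + sum of D_I over the tiles I of (0,i]
    if ‖G_i‖ ≤ 3ε/4 then return x_i
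    x_{i+1} := x_i − η G_i/‖G_i‖
```

A *tile* is an integer interval $I=(b-m,b]$, where $m$ is a power of two dividing $b$. Its window is

$$W_I=B_{\tau(b)}\cup\dots\cup B_{\tau(b+m-1)}.$$

Let $v'$ be a nearest neighbor of $v$ in $W_I$, and put

$$D_I=\frac1n\sum_{v\in V}\big(\nabla f_{v'}(x_b)-\nabla f_{v'}(x_{b-m})\big).\tag{1}$$

The neighbors depend only on the metric and the sequence, so $D_I$ can be accumulated while $W_I$ is read.

To tile $(0,i]$, write $i=\sum_{l=0}^{s}\beta_l2^l$ with all digits $\beta_l\in\{1,2\}$. Lay down $\beta_l$ tiles of length $2^l$, longest first. Each tile of length $m$ is followed by at least $m-1$ steps. Hence every $D_I$ used in $G_i$ is available at time $\tau(i)$.

**Lemma 1.** *For a power of two $m$, let $c_m$ be the largest cost of $W_I$ over tiles $I=(b-m,b]$ with $b+m-1\le N$, or 0 if there is none. If $2\sum_m mc_m\le\Gamma$, then Algorithm 1 returns a point with $\|\nabla F\|\le\varepsilon$.*

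*Proof.* Since $f_{v'}-f_v$ is $Ld(v,v')$-smooth and $\|x_b-x_{b-m}\|\le m\eta$,

$$\|D_I-(\nabla F(x_b)-\nabla F(x_{b-m}))\|\le L\eta m\,\mathrm{cost}(W_I).$$

At most two tiles of each length are used, so $\|G_i-\nabla F(x_i)\|\le L\eta\Gamma=\varepsilon/4$. Any returned point is therefore correct. Each step decreases $F$ by at least

$$\eta\varepsilon/2-L\eta^2/2\ge\varepsilon^2/(16L\Gamma).$$

So $N+1$ steps would decrease $F$ by more than $\Delta$, which is impossible. □

Windows of tiles of the same length share only their end batches. With batches of size $k$, the algorithm thus uses $O(k(M\log N+N))$ gradients. It needs only $O(1)$ recent iterates and differences for each tile length, so it stores $O(\log N)$ vectors.

## B Hard Instances from Tests

All our lower bounds come from one construction, which turns a combinatorial obstacle into smooth losses.

**Definition 3.** *A test of depth $D$ is a rooted tree with all leaves at depth $D$. Each node $w$ at depth $t-1<D$ carries a nonempty set $P_w$ with $\mathrm{cost}(P_w)\ge1/a_t$. There are two kinds of test.*

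- *In an anonymous test, $w$ has one child, which every $u\notin P_w$ opens. The price of the test is $\sum_ta_t$.*
- *In a named test, $w$ has a separate child for each $u\notin P_w$, which only $u$ opens. The price is $\sum_t(a_t+\ell)$.*

*A sequence reaches the root at time 1. It reaches a child at the first time, no earlier than its parent, at which an example that opens the child is loaded. It passes the test if it reaches a leaf.*

**Proposition 1.** *Suppose $T$ is at least $C$ times the price of a test. For every algorithm and every $M$, there is an instance with the following property. With probability at least $0.9$ over its random bits, the algorithm fails simultaneously on all sequences of length at most $M$ that do not pass the test.*

*Proof.* The variables form a chain of registers indexed by nodes of the tree. We show that a stationary point must have a large last register, while an algorithm can only discover the coordinates of reached nodes. We start with two building blocks. The notation introduced in this proof is local to this section.

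Let $Z$ be a finite set, split into groups of size at most $n$. For $\alpha\in\mathbb R^Z$, write $\alpha(g)$ for the sum over a group $g$. For $\lambda\ge0$, define

$$\langle\alpha,\beta\rangle_\lambda=\sum_z\alpha_z\beta_z+\lambda\sum_g\alpha(g)\beta(g),\qquad[\alpha]=\max\{\langle\alpha,c\rangle_\lambda:c\ge0,\ \|c\|_\lambda\le1\}.$$

Nonnegative vectors have nonnegative inner products. So $[\cdot]$ is 1-Lipschitz, equals the norm on nonnegative vectors, and does not decrease when a nonnegative vector is added.

**Definition 4.** *Let $\lambda\ge\mu\ge0$ satisfy $\|\cdot\|_\lambda\le2\|\cdot\|_\mu$. Unprimed vectors use the $\lambda$ inner product, and primed vectors use the $\mu$ inner product. For $\delta\ge0$, put*

$$q(c,c')=\|c\|_\lambda^2+\|c'\|_\mu^2-\langle c,c'\rangle_\mu,$$

$$H_\delta(\alpha,\alpha')=\max_{c,c'\ge0}\Big\{\langle\alpha,c\rangle_\lambda+\langle\alpha',c'\rangle_\mu-\tfrac12q(c,c')-\delta\sum_z(c_z+c'_z)\Big\}.\tag{2}$$

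*Fix a smooth $\psi$ with $\psi=0$ on $[0,1]$, $0\le\psi'\le100$, and $\psi'=100$ on $[2,\infty)$. The relay is $R_\delta=\psi(\sqrt{2H_\delta})$.*

**Lemma 2.** *(i) $R_\delta$ is $O(1)$-smooth and vanishes near 0. Its gradient is nonnegative, has norm at most $100\sqrt2$, and tends uniformly to $\nabla R_0$ as $\delta\to0$.*

*(ii) Suppose $[\alpha]\ge10$ and $\alpha'=\nabla_{\alpha'}R_0(\alpha,\alpha')+\beta+e$, where $\beta\ge0$ and $\|e\|\le1$. Then $[\alpha']\ge10$.*

*(iii) For $\delta>0$ there is $\delta'>0$ such that, for all $Y\subseteq Z$, the following holds. Let $U$ be the space of pairs supported on $Y$. Within distance $\delta'$ of $U$, the value of $R_\delta$ equals its value at the orthogonal projection onto $U$.*

*Proof.* (i) Take $\delta=0$ first. We have $q\ge\frac12\|(c,c')\|^2$. Hence the maximizer is unique, equals $\nabla H_0$, and is 2-Lipschitz in $(\alpha,\alpha')$.

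Put $\nu=\sqrt{2H_0}$. By homogeneity, $\nu^2=q(c,c')$ at the maximizer, so $\nu\le\|(c,c')\|\le\sqrt2\,\nu$. The claims for $R_0$ now follow from

$$\nabla R_0=\psi'(\nu)\,(c,c')/\nu .$$

The penalty in (2) is linear, so $R_\delta$ is a translate of $R_0$ by a vector that tends to 0 with $\delta$. Also $0\le H_\delta\le H_0$, so $R_\delta$ vanishes near 0.

(ii) Restricting (2) to $c'=0$ gives $\nu\ge[\alpha]\ge10$. Optimality of $c'$ in the feasible direction $c$ gives $\langle\alpha'-c'+c/2,\,c\rangle_\mu\le0$. Since $\alpha'-e\ge0$, we have $\langle\alpha',c\rangle_\mu\ge-\|c\|_\mu$. Therefore

$$\|c'\|_\mu\ge\tfrac12\|c\|_\mu-1\ge\tfrac14\|c\|_\lambda-1 .$$

It follows that $\nu\le5\|c'\|_\mu+4$, so $\|c'\|_\mu\ge0.12\,\nu$. Thus $\|\nabla_{\alpha'}R_0\|\ge12$ and $[\alpha']\ge11$.

(iii) Let $(\alpha,\alpha')\in U$. For a group $g$, put

$$\theta=\lambda(\alpha(g)-c(g))+\mu c'(g)/2,\qquad\theta'=\mu(\alpha'(g)-c'(g)+c(g)/2).$$

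For $z\in g$, the optimality conditions are

$$c_z=(\alpha_z+c'_z/2+\theta-\delta)_+,\qquad c'_z=(\alpha'_z+c_z/2+\theta'-\delta)_+ .\tag{3}$$

Drop the positive part in the first equation and sum over $g$. Since $\mu\le\lambda$, this gives $\theta\le\lambda|g|(\delta-\theta)$. Hence $\theta-\delta\le-\delta/(1+\lambda n)$. The second equation gives the same bound for $\theta'-\delta$.

For $z\notin Y$, (3) now implies $c_z\le c'_z/2\le c_z/4$. So both coordinates vanish, and both partial derivatives of the objective are at most $-\delta/(1+\lambda n)$.

Adding a sufficiently short vector orthogonal to $U$ keeps these derivatives negative. It leaves the derivatives for $z\in Y$ unchanged. So the maximizer and the maximum are unchanged. □

**Lemma 3.** *Let $W$ be $S$-smooth and vanish outside the ball of radius $2\rho$. Put $W^\sharp(r,y)=(r/\rho)^2W(\rho y/r)$ for $r>0$, and $W^\sharp=0$ otherwise. Then $W^\sharp$ is $O(S)$-smooth, and its gradient has norm $O(Sr_+)$.*

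*Proof.* Rescale to $\rho=1$. For $r>0$, the gradient is $rA(y/r)$, where

$$A(\xi)=\big(2W(\xi)-\langle\xi,\nabla W(\xi)\rangle,\ \nabla W(\xi)\big).$$

The map $A$ is $O(S)$-Lipschitz and vanishes outside the ball of radius 2. So $rA(y/r)$ is $O(S)$-Lipschitz and has norm $O(Sr)$. It extends continuously by zero to $r\le0$. □

We now build the instance.

**Registers.** Let $Z_t$ be the nodes at depth $t$, grouped by parent. A register has a model space $\mathbb R^{Z_t}$ with some parameter $\lambda$, and a radius. Let $K$ be a large absolute constant. Round $t=1,\dots,D$ has the following registers, in order.

- *Control registers* $p_0,\dots,p_m$. They have model space $\mathbb R^{Z_{t-1}}$ with $\lambda=0$. Their radii are $1,2,\dots,2^m=\rho$, where $Ka_t\le\rho<2Ka_t$.
- *Answer registers* $y_0,y_1,\dots$. They have model space $\mathbb R^{Z_t}$ and radius 1. An anonymous test has one, with $\lambda=0$. In a named test, $\lambda$ starts at $d_{\min}^{-2}$, is divided by 4 until it is at most $3/n$, and is then set to 0. This takes $O(\ell)$ registers.

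Each group in each register has its own block $\mathbb R^{d_0}$ of the actual variable $x$. We embed the group's model space in its block by an independent, uniformly random linear isometry. Let $Q$ be the direct sum of these isometries.

**Keys.** Let $w\in Z_{t-1}$, and let $u\notin P_w$ open the child $z$. In the model space of $y_0$, define

$$k_{w,u}=\frac{d(u,P_w)}{\mathrm{cost}(P_w)}\,b_{w,u}.$$

Here $b_{w,u}=e_z$ in an anonymous test, and $b_{w,u}=d_{\min}e_z$ in a named test. Put $k_{w,u}=0$ for $u\in P_w$.

In both cases, $\|b_{w,u}\|\le\sqrt2$ and $\|b_{w,u}-b_{w,u'}\|\le\sqrt2\,d(u,u')$. Hence

$$\|k_{w,u}\|\le\sqrt2\,a_t,\qquad\|k_{w,u}-k_{w,u'}\|\le3a_t\,d(u,u').\tag{4}$$

The mean $\bar k_w=\frac1n\sum_uk_{w,u}$ is nonnegative, and its norm lies in $[1,\sqrt2]$.

**Gates.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Let $G_u$ be the sum of the following terms.

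1. The starting gate $11\langle p_0,Qe_{\rm root}\rangle$ in round 1.

2. A relay for each pair of consecutive registers $x,x'$, other than a pair $p_m,y_0$. This includes pairs across rounds. If their radii are $\varrho,\varrho'$, the term is $\varrho'R_\delta(Q^\top x/\varrho,Q^\top x'/\varrho')$.

3. An entry gate in each round,
$$\sum_{w\in Z_{t-1}:\,s_w>0}s_w^2\,W_{w,u}(y_{0,w}/s_w).$$
Here $y_{0,w}$ is the block of $y_0$ that holds the children of $w$, and
$$W_{w,u}(\xi)=200\langle\xi,Qk_{w,u}\rangle\chi(\|\xi\|/\rho),\qquad s_w=\Big(\frac{(Q^\top p_m)_w}{\sqrt{\rho^2+\|p_m\|^2}}-\delta\Big)_+ .$$
Note that $\|s\|\le1$.

Finally, summing over registers $x_i$ with radii $\varrho_i$, define

$$f_u(x)=\sum_i\frac{\|x_i\|^2}{2\varrho_i}-\chi(\|x\|/R_*)\,G_u(x).$$

We choose $\delta$ small, then $R_*$ large, then $d_0$ large.

**Smoothness and gap.** Every relay is $O(1)$-smooth, since $1\le\varrho'\le2\varrho$ and $\varrho\ge1$.

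The entry gate is linear in the keys. For arbitrary keys of norm at most $k$, each $W$ is $O(k/\rho)$-smooth. By Lemma 3, the gate is $O(k/\rho)$-smooth in $y_0$ and the variables $r_w$, where $r_w$ is $\rho s_w$ before the positive part is taken. Its gradient has norm $O(k)$. The map $p_m\mapsto r$ has first derivative $O(1)$ and second derivative $O(1/\rho)$. So the entry gate is $O(k/\rho)$-smooth.

Each register occurs in at most two gates. By (4), $G_u$ is therefore $O(1)$-smooth, and $G_u-G_{u'}$ is $O(d(u,u'))$-smooth. The $G_u$ vanish at 0 and are Lipschitz, with constants independent of $R_*$ and $d_0$. For large $R_*$, the outer cutoff thus adds at most $d_{\min}$ to these smoothness constants. For the same reason, $\|\nabla F(x)\|>1$ whenever $\|x\|\ge R_*$.

The average of the $G_u$ is at most $O(\sum_i\|x_i\|)$. Hence $F(0)-\inf F=O(\sum_i\varrho_i)$, which is $O(\text{price})$.

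**Stationary points.** Suppose $\|\nabla F(x)\|\le1/2$. Then $\|x\|<R_*$. Put $\alpha_i=Q^\top x_i/\varrho_i$. We claim that $[\alpha_i]\ge10$ for every register.

The averaged entry gate uses the keys $\bar k_w$. Its gradient in $y_0$ is $O(1)$, so $\|y_0\|=O(1)$. Its derivative in $s_w$ is $O(\|y_{0,w}\|)$. The constants in these bounds do not depend on $K$. So its gradient in $p_m$ is $O(1/\rho)$, which is at most $1/4$ for large $K$. Choose $\delta$ so that every relay has $\|\nabla R_\delta-\nabla R_0\|\le1/4$.

We argue by induction along the chain. In the first register, $\alpha_i$ equals $11e_{\rm root}$, plus a nonnegative vector, plus an error of norm at most $1/2$. So the claim holds there.

Next consider a register fed by a relay. Stationarity gives $\alpha_i=\nabla_{\alpha'}R_0(\alpha_{i-1},\alpha_i)+\beta+e$. Here $\beta\ge0$ comes from the following relay, if there is one, and $\|e\|\le\frac12+\frac14+\frac14$. Lemma 2(ii) applies.

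It remains to pass from $p_m$ to $y_0$. Stationarity gives $\|p_m/\rho\|\le150$. By induction, the positive part of $Q^\top p_m/\rho$ has norm at least 10. So $\|s\|\ge1/16$ for small $\delta$.

The nodes with $\|y_{0,w}\|>\rho s_w$ have $\sum s_w^2=O(1/K^2)$, and at all other nodes the cutoff is inactive. Thus, for large $K$, the gradient of the averaged entry gate in $y_0$ is within distance 1 of

$$200\sum_ws_wQ\bar k_w .$$

This is the image of a nonnegative vector of norm at least $12.5$. The following relay contributes another nonnegative vector. Hence $[Q^\top y_0]\ge12.5-1-\frac12\ge10$, which proves the claim.

**What the algorithm can learn.** Fix the random bits, and a sequence that does not pass the test. Let $U_t$ be spanned, in every register, by the vectors $e_z$ for nodes $z$ reached by time $t$. Let $P_t$ be the orthogonal projection onto $U_t$.

For $u\in B_t$, define a surrogate $f_{u,t}$ by replacing $Q^\top x$ with $P_tQ^\top x$ in all gates. Norms of actual blocks and registers are kept. The surrogate depends on $Q$ only through its restriction to $U_t$.

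There is $\delta''\in(0,1)$, independent of $d_0$, such that

$$\|(I-P_t)Q^\top x\|<\delta''\quad\Longrightarrow\quad f_u=f_{u,t}\text{ near }x.\tag{5}$$

For relays, this is Lemma 2(iii). In an entry gate, an unreached $w$ has $s_w=0$. A reached $w$ has $e_w\in U_t$, and also $k_{w,u}\in U_t$, since $u$ is loaded. The two functions also agree when $\|x\|>2R_*$. The given vector $\nabla F(0)=-11Qe_{\rm root}$ depends only on the restriction of $Q$ to $U_1$.

Run the algorithm with the surrogates. A query or output $x$ at time $t$ is then determined by the restriction of $Q$ to $U_t$. Given this restriction, a unit vector in a block orthogonal to $U_t$ has a uniformly random image on a sphere in at least $d_0-n$ dimensions. So for $\|x\|\le2R_*$,

$$\mathbb E\,\|(I-P_t)Q^\top x\|^2\le\frac{4R_*^2\,n}{d_0-n}.$$

There are finitely many sequences and queries. For large $d_0$, Markov's inequality and a union bound show that, with probability at least $0.9$, the hypothesis of (5) holds for all such queries and outputs at once.

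On that event, the real and surrogate runs coincide. No leaf is reached, so an output with $\|x\|<R_*$ has $\|Q^\top x\|<1$ in the last register. By the claim, the output has $\|\nabla F\|>1/2$.

Averaging fixes one $Q$ for which this holds with probability at least $0.9$ over the random bits. The instance has $L=O(1)$, $\varepsilon=1/2$ and $\Delta=O(\text{price})$, and rescaling completes the proof. □

## C Proof of Theorem 1

**Theorem 1.** *A sequence supports $T$ if $\Pi(\sigma)\ge CT\min\{\log_2(2+T),\ell\}$, and does not if $\Pi(\sigma)\le T/C$.*

*Proof.* (a) We pace the algorithm by the capacity read so far. Let $s(t)=\Pi(B_1,\dots,B_t)$ and $s(0)=0$. For $t\le t'$, Definition 1 gives

$$s(t')\le s(t-1)+\frac1{\mathrm{cost}(B_t\cup\dots\cup B_{t'})}.\tag{6}$$

Let $\tau(i)$ be the first $t$ with $s(t)\ge i$. For a tile $I=(b-m,b]$, we have $s(\tau(b)-1)<b$ and $s(\tau(b+m-1))\ge b+m-1$. So (6) gives $(m-1)\,\mathrm{cost}(W_I)\le1$. Costs are at most 1, and therefore $mc_m\le2$.

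Only $O(\log N)$ tile lengths occur. A nonzero cost is at least $d_{\min}/n$, so only $O(\ell)$ lengths have $c_m>0$. Hence Lemma 1 applies with $\Gamma$ a sufficiently large constant times $\min\{\log_2(2+T),\ell\}$. The hypothesis ensures $\Pi(\sigma)\ge N$, so all the times $\tau(i)$ exist.

(b) Let $W_1,\dots,W_D$ attain $\Pi(\sigma)$. Take the anonymous test whose node at depth $t-1$ carries $W_t$, with $a_t=1/\mathrm{cost}(W_t)$. Its price is $\Pi(\sigma)$.

We show by induction that the node at depth $t$ cannot be reached until window $W_t$ has ended. Its parent is not reached before $W_t$ starts, and no example loaded during $W_t$ opens it. So $\sigma$ does not pass the test, and Proposition 1 applies. □

## D Proof of Theorem 2

**Theorem 2.** *There is a cyclic order, computable in polynomial time, in which every run of at least $8n/j$ examples comes within $20\,r_j(v)$ of each $v$.*

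*Proof.* We first arrange the examples on a line, so that each ball has a nearby interval with at least as many points. We then read the line in bit-reversed order.

**Lemma 4.** *There is a linear arrangement of $V$ such that, for all $v$ and $r\ge d_{\min}$, some interval has at least $|B(v,r)|$ examples, all within $20r$ of $v$. Here $B(v,r)$ is the closed ball.*

*Proof.* Put $R_i=4^id_{\min}/2$. We build nested partitions whose level-$i$ clusters have diameter at most $4R_i$. Level 0 consists of singletons.

Given level $i-1$, let $N(v)$ be the union of the clusters that meet $B(v,R_i)$. Scan the examples in decreasing order of $|N(v)|$. Select $N(v)$ if it is disjoint from all sets selected earlier. Level $i$ consists of the selected sets and the remaining old clusters. Diameters are at most $2R_i+8R_{i-1}=4R_i$.

For every $v$, some selected set of size at least $|N(v)|$ contains one of the old clusters that make up $N(v)$. This set meets $B(v,R_i)$, so it lies within $5R_i$ of $v$.

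Stop once $R_i\ge1$, and arrange $V$ so that all clusters are intervals. We may assume $r\le1$. Apply the preceding paragraph with $r\le R_i<4r$. □

Number the positions on the line $0,\dots,n-1$, and let $2^{b-1}<n\le2^b$. For $t=0,\dots,2^b-1$, output the position obtained by reversing the $b$ bits of $t$. Skip positions that are at least $n$.

By Lemma 4, some interval of at least $j$ positions lies within $20\,r_j(v)$ of $v$. It contains an aligned dyadic interval of length $2^a>j/4$. That dyadic interval is visited exactly when $t$ lies in one residue class modulo $2^{b-a}$, and $2^{b-a}<8n/j$. This holds cyclically, and skipping positions only shortens the gaps. □

## E Proof of Theorem 3

**Theorem 3.** *The order of Theorem 2 needs $O(1+T\Lambda/n)$ epochs. Every order with $j$-small batches needs $\Omega(T\kappa_j/n)$ epochs. Moreover, $\kappa/2\le\mathrm{MST}\le2\Lambda\le2\kappa(1+\log_2n)$.*

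*Proof.* We first record a lemma that is also used for Theorem 4.

**Lemma 5.** *Let $j\in J$.*

*(i) A nonempty set that is a single example, or has coverage at most $1/2$, has cost at least $\bar r_j/3$.*

*(ii) An epoch of $j$-small batches can be cut into at most $16j$ windows, each of which is $j$-small.*

*Proof.* (i) Suppose $\mathrm{cov}_j(P)\le1/2$. The examples with $d(v,P)<r_j(v)$ then carry at most half of $\sum_vr_j(v)$. So $\mathrm{cost}(P)\ge\bar r_j/2$.

Now let $P=\{u\}$. At least $n-j\ge n/2$ examples are at distance at least $r_j(u)$ from $u$, so $r_j(u)\le2\,\mathrm{cost}(P)$. Averaging $r_j(v)\le d(v,u)+r_j(u)$ over $v$ gives $\bar r_j\le3\,\mathrm{cost}(P)$.

(ii) An open ball of radius $r_j(v)$ around $v$ has at most $j$ examples, so $\mathrm{cov}_j(V)\le j$. Start each window with the next batch, and extend it while its coverage stays at most $1/8$. Any two consecutive windows have total coverage above $1/8$. So there are at most $16j$ windows. □

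*Part (b).* By Lemma 5, $E$ epochs have capacity at most $48jE/\bar r_j=48nE/\kappa_j$. Apply Theorem 1(b).

*Part (c).* Take a tour of $V$ of length at most $2\,\mathrm{MST}$. Then $r_j(v)$ is at most the total length of the $j$ tour edges that follow $v$. Summing over $v$ gives $\kappa_j\le2\,\mathrm{MST}$.

Let $g(r)$ be the number of components of the graph that joins examples at distance at most $r$. Kruskal's algorithm gives $\mathrm{MST}=\int_0^\infty(g(r)-1)\,dr$.

All components but at most one have size $s\le\lfloor n/2\rfloor$. For such a component, choose $j\in J$ with $s\le j<2s$. Each of its members has $r_j(v)>r$. Hence

$$g(r)-1\le\sum_{v}\sum_{j\in J}\frac2j\,\mathbf 1[r_j(v)>r].$$

Integrating gives $\mathrm{MST}\le2\Lambda$. The last inequality follows from $|J|\le1+\log_2n$.

*Part (a).* It suffices to load examples one at a time, since any batching can simulate this. Take $\tau(i)=\lceil i\Lambda\rceil$. For $m\ge2$, a tile of length $m$ has a window of at least $z_m=m\Lambda/2$ consecutive examples. We bound the terms of $\sum_m mc_m$.

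- The term $m=1$ is at most 1.
- Every cost is at most $\mathrm{diam}(V)\le\mathrm{MST}\le2\Lambda$. So the terms with $z_m<32$ sum to at most 256.
- If $z_m\ge n$, then $c_m=0$.
- Otherwise, choose $j\in J$ with $8n/z_m\le j<16n/z_m$. Theorem 2 gives $mc_m\le20m\bar r_j\le640\kappa_j/\Lambda$. Different $m$ give different $j$, so these terms sum to at most 640.

Thus Lemma 1 applies with $\Gamma=O(1)$. The algorithm loads $\lceil N\Lambda\rceil=O(1+T\Lambda)$ examples. □

## F Proof of Theorem 4

**Theorem 4.** *If $T\ge Can\log n$, where $a=1/\bar r_j+\ell$, then some instance requires $cT/(ja)$ epochs of a fixed order with $j$-small batches, however that order is chosen.*

*Proof.* We build one named test that no such order passes quickly. The test uses earlier answers to predict which examples are about to be loaded, and then excludes them.

A *hypothesis* is a map $V\to\{1,\dots,16j\}$ whose nonempty classes are all $j$-small. There are at most $(16j)^n$ hypotheses. By Lemma 5(ii), each order under consideration has a *true hypothesis*, whose classes are consecutive windows.

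A node of the test is a list of examples $u_1,\dots,u_t$. At this node, give each hypothesis the weight $4^{-X}$, where $X$ counts the indices $i<t$ for which it separates $u_i$ from $u_{i+1}$. The node carries the set

$$P=\{u:\ \text{at least }\tfrac14\text{ of the total weight puts }u\text{ in the class of }u_t\}.$$

The root carries an arbitrary single example.

If $\mathrm{cov}_j(u_t)>1/8$, then $u_t$ is alone in its class under every hypothesis, and $P=\{u_t\}$. Otherwise, its class always has coverage at most $1/8$, so $\mathrm{cov}_j(P)\le1/2$ by averaging. In both cases, Lemma 5(i) gives $\mathrm{cost}(P)\ge\bar r_j/3$. A test of depth $D$ therefore has price at most $3aD$.

Since $u_{t+1}\notin P$, at least $3/4$ of the weight separates $u_{t+1}$ from $u_t$. So each step multiplies the total weight by at most $\frac14+\frac3{16}<\frac12$. At any leaf, every hypothesis thus satisfies

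$$4^{-X}\le(16j)^n\,2^{-(D-1)}.$$

If $D\ge2+2n\log_2(16j)$, this gives $X\ge D/4$.

Suppose an order reaches a leaf within $E$ epochs. Then $u_1,\dots,u_D$ are loaded at nondecreasing times. Whenever the true hypothesis separates two consecutive answers, a window boundary lies between their loading times. There are at most $16jE$ such boundaries, so $E\ge D/(64j)$.

Take $D=\lfloor T/(3C_0a)\rfloor$, where $C_0$ is the constant in Proposition 1. The assumption on $T$ makes $D$ large enough. With probability at least $0.9$, the algorithm then fails simultaneously on all of these orders run for fewer than $D/(64j)$ epochs. In particular, it fails on whichever order was chosen. □

## G Discussion about $\kappa$ and $\Lambda$ Values

**A poor order can be very slow.** Take two equal, very tight clusters at distance 1. An order sorted by cluster has capacity at most 4 per epoch, so it needs $\Omega(T)$ epochs. Here $\Lambda=O(1)$, so the order of Theorem 2 needs only $O(1+T/n)$ epochs.

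**A random order is already good.** A given run of at least $4(n/j)\ln n$ examples in a random order misses $B(v,r_j(v))$ with probability at most $n^{-4}$. By a union bound, with probability at least $1-1/n$ no such run misses any such ball.

The proof of Theorem 3(a), with $\tau(i)=\lceil i\Lambda\ln n\rceil$, then gives $O(1+T\Lambda\log n/n)$ epochs. So when examples are loaded one at a time and reweighted as in (1), optimizing the order saves at most a factor $O(\log^2n)$ over a random shuffle.

**The restriction to small batches is needed.** Take a cluster of tiny diameter and one outlier at distance 1. Then $\kappa_1\ge1$. Yet the batch made of the outlier and one other example has arbitrarily small cost, and hence arbitrarily large capacity. Theorem 1 still covers such sequences.

**What remains open.** We do not close the gap between $\kappa$ and $\Lambda$, which is of order $\log n$ for equally spaced points on a line. We do not determine the value of secret orders in runs shorter than those of Theorem 4. The instances for that theorem have dimension at least exponential in $n$, and we do not know whether polynomial dimension suffices. Finally, our upper bounds are for Algorithm 1, and we make no claim that plain SGD attains them.
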